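# A Logarithmic Basis for Task Composition in the Stochastic Boolean Task Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boolean Task Algebra (BTA) was designed to solve all $2^n$ tasks on $n$ goals from about $\log n$ base tasks. Terrés-Caballero and van Hoof showed that these base tasks are redundant in deterministic MDPs, and that in stochastic MDPs a maximum over stored policies can require exponentially many of them. We ask how many base tasks a stochastic MDP needs when composition is not restricted to a maximum. For a bounded horizon and action set, the answer is logarithmic again. Every MDP with horizon $H$ and $A$ actions has a basis of at most $(C_\delta A\log A)^H\varepsilon^{-2-\delta}\log 2n$ tasks, for any fixed $\delta>0$, whose Q-functions compose into an $\varepsilon$-optimal policy for every task. The bound is independent of the number of states, and the composition rule reads only the stored values of the current state-action pair. Conversely, every rule needs $\Omega(A^{H-2}\varepsilon^{-2}\log n)$ base tasks, even with exact values and with the universal and empty tasks given for free. Finally, both a maximum over policies and a basis fixed before seeing the environment require $2^{\Omega(n)}$ stored functions, already for $A=H=2$.

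## 1 Introduction

An agent that composes tasks trains on a few of them and derives its behaviour on the rest. In the Boolean Task Algebra (Nangue Tasse et al., 2020), a task is a set of desired goals. The agent trains on about $\log n$ base tasks, one for each bit of a binary labelling of the $n$ goals.

Terrés-Caballero and van Hoof (2026) changed this count in two directions. Under deterministic dynamics, the universal and empty tasks already determine every optimal value, so no base task is needed. Under stochastic dynamics, they construct an MDP in which every nonempty goal set has its own optimal action. They conclude that no maximum or convex combination over polynomially many policies can be optimal.

Their counterexample has exponentially many actions, concerns exact optimality, and addresses one kind of rule. This leaves a basic question open. *When transitions are stochastic, is the number of base tasks needed for near-optimal composition constant, logarithmic or exponential in the number of goals?*

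We show that it is logarithmic when the horizon, the number of actions and the accuracy are fixed. Base tasks therefore become useful again, and in the number that the original BTA proposed. They must, however, be chosen for the environment, and they must be combined by a different rule.

**Contributions.** The main results are:

1. We give a pointwise rule under which every stochastic MDP has a basis of $O(\log n)$ tasks that solves all $2^n$ tasks to within $\varepsilon$. The same bound limits how often a lifelong agent that learns each incoming task can fail, along any sequence of tasks (Theorem 1, Corollary 1).
2. We prove a lower bound for all rules. It matches in $n$, matches in $\varepsilon$ up to $\varepsilon^{-\delta}$, and shows that exponential dependence on the horizon is unavoidable (Theorem 2).
3. We show that with two actions and two steps, generalized policy improvement needs $2^{\Omega(n)}$ policies, and so does any rule with a basis fixed in advance (Proposition 1). The gap to our rule is doubly exponential.

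## 2 Related work

**Zero-shot composition in reinforcement learning.** Generalized policy improvement (GPI) acts greedily on the maximum of the values of stored policies (Barreto et al., 2017). It becomes optimal once the library covers all tasks (Alegre et al., 2022), but such a library may be exponentially large. Adamczyk et al. (2023) bound the error of given composition functions under stochastic dynamics. They do not bound the number of base tasks needed to reach a prescribed error.

Nangue Tasse et al. (2022) bound the number of tasks that a lifelong agent must learn in order to express new tasks as Boolean combinations of old ones. They also give an approximate guarantee for the transferred policy. Their composition uses extended value functions, and Theorem 2 shows that these alone cannot give arbitrarily small regret in our setting. We know of no earlier near-optimality guarantee for all $2^n$ tasks from a number of solved tasks that is logarithmic in $n$ and independent of the number of states.

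**Learning set functions.** Without step rewards, an optimal value is a maximum of additive functions of the goal set, that is, an XOS function. General XOS functions cannot be learned accurately from polynomially many samples under arbitrary distributions (Balcan et al., 2012). Under the uniform distribution they are close to functions of few variables (Feldman and Vondrák, 2016). We need a guarantee for every goal set, and for a policy whose visited states depend on that goal set.

**Origin of the techniques.** Our approximation of a value function by a random tree is sparse sampling (Kearns et al., 2002) combined with multilevel Monte Carlo (Giles, 2008). Multilevel recursions were applied to Bellman equations by Beck et al. (2025). The update rule is weighted majority (Littlestone and Warmuth, 1994), and scales are combined by Lepski's (1991) method.

The idea that logarithmically many hard queries determine all the others comes from private query release (Roth and Roughgarden, 2010; Hardt and Rothblum, 2010), which covers the case of one state-action pair and one step. Our lower bound adapts the geometrically weighted superposition of Do Ba et al. (2010) from sparse recovery.

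## 3 Framework of the Boolean Task Algebra

**Task definition and assumptions.** An *environment* has a finite state space $\mathcal S$, a set $\mathcal G\subseteq\mathcal S$ of $n$ terminal goals, and $A\ge2$ actions. It also has an arbitrary transition kernel $\rho$, a start distribution $\mu$, and step rewards $r_{s,a}$. A *task* is a set $T\subseteq\mathcal G$. It pays the terminal reward $r_T(g)=r_{\mathcal U}$ at goals in $T$, and $r_T(g)=r_\varnothing\le r_{\mathcal U}$ at the others. There is no discounting.

We assume that from every state a goal is reached after at most $H$ actions. A time-limited problem has this form once the clock is part of the state and time-outs lead to an extra goal. We also assume that every return, from every state and in every task, lies in $[0,1]$. Shifting the terminal rewards and rescaling achieves this without changing optimal policies.

The *height* of a state, or of a state-action pair, is the largest number of actions that an episode starting there can take. Goals have height zero. We write $V_T$ and $Q_T$ for the ordinary optimal value functions of task $T$. The *regret* of a policy $\pi$ on $T$ is
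$$\mathbb E_{s\sim\mu}\big[V_T(s)-V_T^\pi(s)\big].$$
Logarithms are in base 2.

**Extended Q-value functions.** The slice $\bar Q^*_T(\cdot,g,\cdot)$ is the optimal Q-function when $g$ pays $r_T(g)$ and every other goal pays a fixed penalty $\bar r_{\min}$. This reward depends on $T$ only through whether $g\in T$. Hence every slice equals the corresponding slice of the universal function $\bar Q^*_{\mathcal U}$ or of the empty function $\bar Q^*_\varnothing$. This is Lemma 1 of Terrés-Caballero and van Hoof (2026), and it holds under any dynamics.

What fails under stochastic dynamics is the identity $Q_T=\max_g\bar Q^*_T(\cdot,g,\cdot)$. A base task can therefore contribute new information only through its ordinary Q-function, and this is what we store.

**Definition 1.** A *basis* is a list of tasks $\mathcal B=(B_1,\dots,B_m)$. A *composition rule* receives a target task $T$, the list $\mathcal B$, the tables $Q_{B_1},\dots,Q_{B_m}$, and the tables $\bar Q^*_{\mathcal U},\bar Q^*_\varnothing$. It returns a policy. It may know everything about the environment except $\rho$.

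The rule is *pointwise* if its policy is greedy, with fixed tie-breaking, for scores of the form
$$\hat Q_T(s,a)=F\big(T,\mathcal B,\text{ the table entries at }(s,a)\big),$$
where $F$ is the same for all $(s,a)$. A basis is *$\varepsilon$-complete* for a rule and an environment if the composed policy has regret at most $\varepsilon$ on every task.

The BTA operators and goal-set composition are pointwise. Our upper bound uses a pointwise rule that ignores the two extended tables. Our lower bound applies to all rules.

## 4 Composition from a logarithmic basis

Fix $\varepsilon,\delta\in(0,1]$. We first show that the map $T\mapsto Q_T(s,a)$ can be imitated by a random member of a small family. The family does not depend on the dynamics.

**Lemma 1.** *(Proof in Appendix A.1)* There are a number $1\le\kappa=O_\delta(\log A)$ and finite families $\Phi_{j,\ell}$ of functions $2^{\mathcal G}\to[0,1]$, for $j\ge1$ and $\ell\ge0$, with the following properties. They depend only on $\mathcal G$, $A$, $\delta$ and the terminal rewards, and
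$$\log|\Phi_{j,\ell}|\le \kappa^jA^{j-1}\,2^{(2+\delta)\ell}\log 2n .$$
For every pair $(s,a)$ of height at most $j$, in any environment, there is a random $\phi\in\Phi_{j,\ell}$ such that
$$\mathbb E\big(\phi(T)-Q_T(s,a)\big)^2\le4^{-\ell}\qquad\text{for every }T .$$

We call these functions *sketches*. The rule does not know which sketches suit $(s,a)$, so it uses the base tasks to reweight them.

**Definition 2 (median rule).** Let $L$ be the least integer with $2^L\ge24H/\varepsilon$. At a pair $(s,a)$, let $y_i$ be the stored value of $B_i$. For each scale $\ell=1,\dots,L$, put $\beta=2^{-\ell}$ and do the following.

1. Take the disjoint union of $\Phi_{1,\ell+1},\dots,\Phi_{H,\ell+1}$. Give each member of $\Phi_{j,\ell+1}$ the weight $1/(H|\Phi_{j,\ell+1}|)$. Write $\operatorname{med}(T)$ for the smallest weighted median of the numbers $\phi(T)$ under the current weights.
2. For $i=1,\dots,m$ in order, check whether $|\operatorname{med}(B_i)-y_i|>2\beta$. If so, halve the weight of every $\phi$ with $|\phi(B_i)-y_i|>2\beta$.
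3. Set $I_\ell=[\operatorname{med}(T)-3\beta,\ \operatorname{med}(T)+3\beta]$.

The score $\hat Q_T(s,a)$ is the smallest point of the last nonempty set in the sequence $[0,1]\cap I_1\cap\dots\cap I_\ell$, for $\ell=0,\dots,L$.

Now consider any sequence of tasks $B_1,B_2,\dots$. Say that scale $\ell$ *errs* at $(s,a)$ on $B_i$ if the interval $I_\ell$, computed for the target $B_i$ from the basis $(B_1,\dots,B_{i-1})$, misses $Q_{B_i}(s,a)$.

**Lemma 2.** *(Proof in Appendix A.2)* Suppose that the stored values are within $2^{-L}$ of the true ones. At a pair of height at most $j\le H$, scale $\ell$ errs on at most $7\log(H|\Phi_{j,\ell+1}|)$ tasks of the sequence.

Different pairs err on different tasks, so a union bound would introduce the number of states. We avoid it by charging each failure of the policy to errors at the pairs that a uniformly random policy visits.

**Theorem 1.** *(Proof in Appendix A.2)* There is a constant $C_\delta$ for which the following holds in every environment and for every sequence of tasks $B_1,B_2,\dots$. Suppose that the stored Q-values have error at most $\varepsilon/(48H)$. Call $i$ a *failure* if the median rule with basis $(B_1,\dots,B_{i-1})$ has regret greater than $\varepsilon$ on $B_i$. The number of failures is at most
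$$M=(C_\delta A\log A)^H\,\varepsilon^{-2-\delta}\log 2n .$$

**Corollary 1.** *(Proof in Appendix A.2)* Under the median rule:

(i) Every environment has an $\varepsilon$-complete basis of at most $M$ tasks.

(ii) Draw $N$ tasks independently from any distribution, and use the first $i-1$ as the basis, with $i$ uniform in $\{1,\dots,N\}$. A fresh task from the same distribution has regret greater than $\varepsilon$ with probability at most $M/N$.

Part (i) covers all $2^n$ tasks at once. Part (ii) needs no search for difficult tasks and no way of detecting failures.

**Computational cost.** The agent stores at most $M$ numbers per state-action pair, each with $O(\log(H/\varepsilon))$ bits, together with the list of base tasks. For fixed $A$, $H$ and $\varepsilon$, this is $O(\log n)$ numbers per pair, compared with $2n$ for the universal and empty extended functions. Evaluating the rule takes time polynomial in $n$ for fixed parameters, but the exponent is very large. The theorem bounds how many tasks must be solved and stored, and we do not propose the rule as a practical algorithm.

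## 5 Can the basis be smaller?

A two-step example shows why base tasks stop being redundant. Label the goals by pairs $(u,y)\in\{0,1\}^k\times\{0,1\}$ and fix a hidden $\sigma\in\{0,1\}^k$. Nature draws $u$ uniformly, and the agent then chooses between $(u,0)$ and $(u\oplus\sigma,1)$.

Each goal can be reached with probability $2^{-k}$, whatever $\sigma$ is. The universal and empty slices at the start therefore say nothing about $\sigma$. The binary base task $\{(u,y):u_i=1\}$, however, has value $1$ if $\sigma_i=1$ and $1/2$ otherwise. Each of these $k$ tasks reveals a bit that the others do not.

This example is not yet a lower bound, because the exact value of a cleverly chosen task could reveal many bits at once. We prevent this by mixing many hidden vectors with geometrically decreasing weights.

**Theorem 2.** *(Proof in Appendix A.3)* There is an absolute constant $c>0$ for which the following holds. Let $A,H\ge2$, $\varepsilon\le1/50$ and $n\ge(A^H/\varepsilon^2)^2$. For every composition rule there is an environment, with no step rewards, in which every $\varepsilon$-complete basis has more than
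$$c\,A^{H-2}\,\varepsilon^{-2}\log n$$
tasks. The rule may use the exact values of all its tables at all states.

For fixed $A,H\ge2$ and $\varepsilon\le1/50$, the two theorems give the worst-case answer $\Theta(\log n)$. They also show that reading entire tables saves at most a constant factor over a pointwise rule.

**What happens with a maximum over policies, or with a fixed basis?** The upper bound changes both the rule and the way the basis is chosen. Two elementary constructions show that both changes are needed.

**Proposition 1.** *(Proof in Appendix A.4)* Let $A=H=2$, $n\ge4$ and $k=\lfloor n/2\rfloor-1$.

(i) There is an environment in which GPI with any library of fewer than $e^{k/8}$ policies has regret at least $1/4$ on some task.

(ii) For every rule and every basis of fewer than $\frac12e^{k/8}-1$ tasks, there is an environment in which some task has regret at least $1/20$.

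The following table collects the results for fixed $A,H\ge2$ and a small fixed $\varepsilon$.

| Dynamics | Rule | Base tasks or policies | Number needed |
|---|---|---|---|
| Deterministic | Goal-set composition | None beyond universal and empty | $0$ (Terrés-Caballero and van Hoof, 2026) |
| Stochastic | GPI | Chosen for the environment | $2^{\Omega(n)}$ |
| Stochastic | Any | Fixed in advance | $2^{\Omega(n)}$ |
| Stochastic | Best possible | Chosen for the environment | $\Theta(\log n)$ |

## 6 Conclusion

We determined how the number of base tasks needed in a stochastic MDP of bounded horizon grows with the number of goals. Theorem 1 and Corollary 1 show that logarithmically many ordinary Q-functions suffice for all tasks, however many states there are. Theorem 2 shows that this many are needed even after the universal and empty tasks have been learned. Proposition 1 locates the exponential barrier in the use of a maximum over policies, or of a basis that ignores the environment.

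Our bounds differ by a factor $A^2(C_\delta\log A)^H\varepsilon^{-\delta}$, up to constants. We do not know whether the base of the exponential in $H$ is exactly $A$ for fixed $A$, or whether a practical rule can attain the logarithmic bound.

## References

- J. Adamczyk, V. Makarenko, A. Arriojas, S. Tiomkin and R. V. Kulkarni. Bounding the optimal value function in compositional reinforcement learning. *UAI*, 2023.
- L. N. Alegre, A. L. C. Bazzan and B. C. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. *ICML*, 2022.
- M.-F. Balcan, F. Constantin, S. Iwata and L. Wang. Learning valuation functions. *COLT*, 2012.
- A. Barreto, W. Dabney, R. Munos, J. Hunt, T. Schaul, H. van Hasselt and D. Silver. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics and Optimization*, 2025.
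- K. Do Ba, P. Indyk, E. Price and D. P. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.
- V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM Journal on Computing*, 2016.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 1991.
- N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- G. Nangue Tasse, S. James and B. Rosman. A Boolean task algebra for reinforcement learning. *NeurIPS*, 2020.
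- G. Nangue Tasse, S. James and B. Rosman. Generalisation in lifelong reinforcement learning through logical composition. *ICLR*, 2022.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 2009.
- A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
- E. Terrés-Caballero and H. van Hoof. A goal-set characterization of task composition in the Boolean Task Algebra. arXiv:2606.04053, 2026.

## A Proofs

Besides the inequalities of Hoeffding and Pinsker, we use two published facts.

- **(F1)** If $p\ge2$ and $X_1,\dots,X_k$ are independent and centred, then $\|\sum_iX_i\|_p^2\le(p-1)\sum_i\|X_i\|_p^2$ (Rio, 2009).
- **(F2)** A sum of $t$ independent uniform signs has expected absolute value at least $\sqrt{t/2}$ (Szarek, 1976).

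### A.1 Sketching optimal value functions

*Proof (Lemma 1).* Put $\alpha=2+\delta$ and $p=\max\{2,\lceil\log A\rceil\}$, so that $A^{1/p}\le2$. A random function $\phi$ is a *level-$\ell$ sketch* of $f$ if $\|\phi(T)-f(T)\|_p\le2^{-\ell}$ for every $T$.

By induction on $j$, we build two kinds of families of $[0,1]$-valued functions:

- $\Phi_{j,\ell}$ supports a level-$\ell$ sketch of $T\mapsto Q_T(s,a)$ for every pair of height at most $j$, and $\log|\Phi_{j,\ell}|\le D_j2^{\alpha\ell}$.
- $\Psi_{j,\ell}$ supports a level-$\ell$ sketch of $T\mapsto V_T(s)$ for every state of height at most $j$, and $\log|\Psi_{j,\ell}|\le E_j2^{\alpha\ell}$.

Let $\Psi_{0,\ell}$ consist of the functions $T\mapsto r_T(g)$ for $g\in\mathcal G$, and put $E_0=\log2n$.

▪ *From states to pairs.* Let $\lambda=\ell+2$ and $c_0=\big(6\sum_{r\ge0}2^{-\delta r/4}\big)^2$. For $i=0,\dots,\lambda$, put
$$k_i=\big\lceil c_0\,p\,2^{(2+\delta/2)(\lambda-i)}\big\rceil .$$
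Let $\Phi_{j,\ell}$ consist of the functions
$$\tilde r+\sum_{i=0}^{\lambda}\frac1{k_i}\sum_{q=1}^{k_i}\big(\psi_{i,q}-\psi'_{i,q}\big),$$
clipped to $[0,1]$. Here $\tilde r$ is a multiple of $2^{-\lambda}$ in $[-1,1]$ and $\psi_{i,q}\in\Psi_{j-1,i}$. We require $\psi'_{i,q}\in\Psi_{j-1,i-1}$ for $i\ge1$, and $\psi'_{0,q}=0$.

Fix $(s,a)$ of height at most $j$. The step reward $r_{s,a}$ lies in $[-1,1]$, since it is a difference of two returns. Choose $\tilde r$ within $2^{-\lambda}$ of it. Independently for every $(i,q)$, draw $s'\sim\rho(\cdot\mid s,a)$. Let $\psi_{i,q}$ be a level-$i$ sketch of $T\mapsto V_T(s')$. For $i\ge1$, let $\psi'_{i,q}$ be a level-$(i-1)$ sketch of the same function.

Fix $T$ and write $Y_{i,q}=\psi_{i,q}(T)-\psi'_{i,q}(T)$. Then $\|Y_{i,q}\|_p\le3\cdot2^{-i}$, so the centred variable has norm at most $6\cdot2^{-i}$.

The expectations telescope to $\sum_i\mathbb EY_{i,1}=\mathbb E\psi_{\lambda,1}(T)$, which is within $2^{-\lambda}$ of $\mathbb E_{s'}V_T(s')$. By (F1), the double sum deviates from its mean in $L_p$ by at most
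$$\sum_{i=0}^{\lambda}6\cdot2^{-i}\sqrt{p/k_i}\ \le\ 6c_0^{-1/2}\,2^{-\lambda}\sum_{i=0}^\lambda2^{-\delta(\lambda-i)/4}\ \le\ 2^{-\lambda}.$$
Rounding, bias and deviation together give error at most $3\cdot2^{-\lambda}\le2^{-\ell}$. Clipping cannot increase the error, because $Q_T(s,a)\in[0,1]$.

Counting the choices gives
$$\log|\Phi_{j,\ell}|\le\lambda+2+\sum_{i=0}^\lambda2k_iE_{j-1}2^{\alpha i}\le\lambda+2+4c_0pE_{j-1}2^{\alpha\lambda}\sum_{r\ge0}2^{-\delta r/2}.$$
This is at most $D_j2^{\alpha\ell}$ with $D_j=c_1pE_{j-1}$, for a constant $c_1\ge1$ that depends only on $\delta$.

▪ *From pairs to states.* Let $\Psi_{j,\ell}$ contain $\Psi_{0,\ell}$ and all maxima of $A$ members of $\Phi_{j,\ell+1}$. At a non-goal state of height at most $j$, take a level-$(\ell+1)$ sketch $\phi_a$ for each action. Then
$$\big\|\max_a\phi_a(T)-V_T(s)\big\|_p\le\Big(\sum_a\|\phi_a(T)-Q_T(s,a)\|_p^p\Big)^{1/p}\le A^{1/p}2^{-\ell-1}\le2^{-\ell}.$$
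Moreover, $\log|\Psi_{j,\ell}|\le\log2n+8AD_j2^{\alpha\ell}$. Since $D_j\ge\log 2n$, we may take $E_j=9AD_j$.

Solving the recursion gives $D_j\le\kappa^jA^{j-1}\log2n$ with $\kappa=9c_1p$. Finally, the $L_2$ norm is at most the $L_p$ norm. ∎

### A.2 The median rule

*Proof (Lemma 2).* Fix the pair, the scale and a finite prefix of the sequence. Let $U$ be the number of tasks at which step 2 of Definition 2 changes the weights. If the scale errs on $B_i$, then $|\operatorname{med}(B_i)-Q_{B_i}(s,a)|>3\beta$. Hence $|\operatorname{med}(B_i)-y_i|>2\beta$, and an update occurs. It therefore suffices to bound $U$.

At an update, at least half of the weight lies at the median or beyond it on the side away from $y_i$. All of this weight is halved. The total weight starts at $1$, so it ends at most $(3/4)^U$.

Now take the random $\phi\in\Phi_{j,\ell+1}$ of Lemma 1. The tasks at which updates occur do not depend on this draw. On each of them, Markov's inequality gives $|\phi(B_i)-Q_{B_i}(s,a)|\le\beta$ with probability at least $3/4$. In that case $|\phi(B_i)-y_i|\le2\beta$, and $\phi$ is not halved.

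Some member of $\Phi_{j,\ell+1}$ is therefore halved at most $U/4$ times, so
$$\frac{2^{-U/4}}{H|\Phi_{j,\ell+1}|}\le(3/4)^U .$$
The claim follows because $\log(4/3)-1/4>1/7$. ∎

*Proof (Theorem 1).* We have $24H/\varepsilon\le2^L<48H/\varepsilon$, so Lemma 2 applies. Define
$$x_i(s,a)=\sum_{\ell=1}^L4^{-\ell}\,\mathbf 1[\text{scale }\ell\text{ errs at }(s,a)\text{ on }B_i].$$

▪ *The total error at one pair is bounded.* By Lemmas 1 and 2, a pair of height at most $j\le H$ satisfies
$$\sum_ix_i(s,a)\le c_2\big(\log H+\kappa^jA^{j-1}2^{\delta L}\log2n\big),\tag{1}$$
where $c_2$ depends only on $\delta$.

▪ *The scores are controlled by $x_i$.* Suppose that none of the scales $1,\dots,\ell$ errs. Then $[0,1]\cap I_1\cap\dots\cap I_\ell$ contains both the true value and the score, so they differ by at most $6\cdot2^{-\ell}$. This also holds for $\ell=0$. Apply it just before the first scale that errs, or with $\ell=L$ if none does. We obtain
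$$|\hat Q_{B_i}(s,a)-Q_{B_i}(s,a)|\le6\cdot2^{-L}+12\sqrt{x_i(s,a)}.\tag{2}$$

▪ *Each failure has a cost.* Let $\pi$ be the composed policy for $B_i$, and let $s_h,a_h$ be the state and action at step $h$. Terms after termination are read as zero. By telescoping, the regret equals
$$\mathbb E_\pi\sum_h\big[V_{B_i}(s_h)-Q_{B_i}(s_h,a_h)\big].$$
Since $\pi$ is greedy, each term is at most twice the largest score error at $s_h$. By (2) and Cauchy–Schwarz, the regret is at most
$$\frac\varepsilon2+24\Big(H\,\mathbb E_\pi\sum_h\sum_ax_i(s_h,a)\Big)^{1/2}.$$

Let $\mathbb E_{\rm u}$ denote expectation under the policy that chooses actions uniformly. A trajectory up to $s_h$ is at most $A^{h-1}$ times as likely under $\pi$ as under that policy. Hence
$$\mathbb E_\pi\sum_h\sum_ax_i(s_h,a)\le X_i:=\sum_{h=1}^HA^h\,\mathbb E_{\rm u}\big[x_i(s_h,a_h)\big].$$
Every failure thus has $X_i>\varepsilon^2/(48^2H)$.

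▪ *The total cost is bounded.* The law under $\mathbb E_{\rm u}$ does not depend on $i$. A pair that can occur at step $h$ has height at most $H-h+1$. So (1) gives
$$\sum_iX_i\le c_2\sum_{h=1}^HA^h\big(\log H+\kappa^{H-h+1}A^{H-h}2^{\delta L}\log2n\big)\le c_2HA^H\Big(\log H+\kappa^H(48H/\varepsilon)^\delta\log2n\Big).$$
Divide by $\varepsilon^2/(48^2H)$ and absorb the powers of $H$ into $C_\delta^H$. ∎

*Proof (Corollary 1).* For (i), start from the empty basis. While some task has regret greater than $\varepsilon$, append it. Every appended task is a failure, so the process stops after at most $M$ steps.

For (ii), the $i$-th sampled task is a fresh draw given the preceding ones. The probability in question is therefore the expected number of failures among the $N$ tasks, divided by $N$. ∎

### A.3 The lower bound

*Proof (Theorem 2).* Take $r_\varnothing=0$ and $r_{\mathcal U}=1$, and put
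$$t=\lfloor(50\varepsilon)^{-2}\rfloor,\qquad K=A^{H-2},\qquad k=\lfloor\tfrac12\log n\rfloor,\qquad d=tKk .$$
We construct an environment in which no basis of at most $d/576$ tasks is $\varepsilon$-complete. This suffices, since $d=\Omega(A^{H-2}\varepsilon^{-2}\log n)$.

▪ *Gadgets.* The goals are $\top$, $\bot$ and the tuples
$$(q,b,u,y)\in[t]\times[K]\times\{0,1\}^k\times\{0,1\}.$$
Since $tK\le\sqrt n/10^4$, there are at most $n$ of them. We pad with unreachable goals.

A *key* $\sigma\in\{0,1\}^d$ consists of a vector $\sigma_{q,b}\in\{0,1\}^k$ for each $(q,b)$. Its gadget runs as follows.

1. Nature draws $q$ uniformly.
2. The agent selects $b$, using $H-2$ actions in an $A$-ary tree.
3. Nature draws $u$ uniformly.
4. The agent uses one action to choose between $(q,b,u,0)$ and $(q,b,u\oplus\sigma_{q,b},1)$.

Nature's draws are merged into the preceding transitions, and spare actions are duplicates. The environment contains the gadgets of all keys.

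Let $v_T(\sigma)$ be the optimal value of the gadget on task $T$. It is a multiple of $1/(t2^k)$ in $[0,1]$. In every gadget, each tuple goal can be reached with maximal probability exactly $1/(t2^k)$. Hence the slice values on entering a gadget do not depend on the key.

▪ *Start states.* Let $J=\lceil\log(t2^k)\rceil$. A start state has a parameter $(\ell,\sigma^1,\dots,\sigma^J)$, consisting of a length $\ell\in[J]$ and $J$ keys. All components are drawn uniformly and independently.

The action *enter* leads to the gadget of $\sigma^j$ with probability $w_j=2^{-j}/(1-2^{-\ell})$ for $j\le\ell$. We put $w_j=0$ for $j>\ell$. Thus $w_1\ge1/2$ and $w_j\le2^{1-j}$. Every other action is *exit*, which leads to $\top$ with probability $3/4$ and otherwise to $\bot$. The horizon is $H$.

▪ *Test tasks.* For each $q$, independently choose uniform $b_q\in[K]$, $i_q\in[k]$ and $\xi_q\in\{0,1\}$. The test task $T$ contains $\top$ and the goals $(q,b_q,u,y)$ with $u_{i_q}=1\oplus y\xi_q$.

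After $q$ is drawn, the agent should select $b_q$. If $\sigma_{q,b_q,i_q}\ne\xi_q$, exactly one of the two offered goals is desired. Otherwise both are desired with probability $1/2$, and neither is desired with probability $1/2$. Therefore
$$v_T(\sigma)-\tfrac34=-\frac1{4t}\sum_{q=1}^t(-1)^{\sigma_{q,b_q,i_q}\oplus\,\xi_q}.\tag{3}$$
Let $\Delta_j=v_T(\sigma^j)-3/4$. The advantage of entering over exiting is $\Delta=\sum_jw_j\Delta_j$. Given $\ell$ and $T$, the $\Delta_j$ are independent and centred. By Jensen's inequality and (F2),
$$\mathbb E|\Delta|\ge\tfrac12\mathbb E|\Delta_1|\ge\frac1{8\sqrt{2t}}\ge\frac1{12\sqrt t}.\tag{4}$$

▪ *Exact values carry little information.* Fix a basis of $m\le d/576$ tasks. Write
$$\mathbf v(\sigma)=\big(v_{B_i}(\sigma)\big)_{i\le m},\qquad Z_r=\sum_{j\le r}2^{-j}\mathbf v(\sigma^j),\qquad Z_0=0 .$$
All table entries at the start state are determined by $O=(\ell,Z_\ell)$.

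Each coordinate of $Z_r$ is a multiple of $2^{-r}/(t2^k)$ in $[0,1)$. Its Shannon entropy therefore satisfies $\operatorname{Ent}(Z_r)\le2mJ$ for $r\le J$.

Suppose $j\le\ell$. Given $\sigma^1,\dots,\sigma^{j-1}$, the vector $Z_\ell$ is an invertible affine image of a copy of $Z_{\ell-j+1}$. Given also $\sigma^j$, it is such an image of a copy of $Z_{\ell-j}$. If $j>\ell$, it is independent of $\sigma^j$. Since the keys are independent,
$$I(\sigma^j;O)\le I(\sigma^j;O\mid\sigma^1,\dots,\sigma^{j-1})=\frac1J\sum_{\ell=j}^J\big[\operatorname{Ent}(Z_{\ell-j+1})-\operatorname{Ent}(Z_{\ell-j})\big]\le2m.\tag{5}$$

▪ *The advantage cannot be predicted.* Let $\theta^j_{q,b,i}=\mathbb E[(-1)^{\sigma^j_{q,b,i}}\mid O]$. By Pinsker's inequality, the independence of the bits of a key, and (5),
$$\sum_{q,b,i}\mathbb E(\theta^j_{q,b,i})^2\le2\sum_{q,b,i}I(\sigma^j_{q,b,i};O)\le2I(\sigma^j;O)\le4m .$$
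In (3), the independent signs $(-1)^{\xi_q}$ cancel all cross terms. Hence
$$\mathbb E\big(\mathbb E[\Delta_j\mid O,T]\big)^2=\frac1{16t^2Kk}\sum_{q,b,i}\mathbb E(\theta^j_{q,b,i})^2\le\frac m{4td}.$$
The weights $w_j$ are functions of $O$ and are bounded by $2^{1-j}$, so
$$\mathbb E\big|\mathbb E[\Delta\mid O,T]\big|\le\sqrt{\frac m{td}}\le\frac1{24\sqrt t}.\tag{6}$$

A policy that enters with probability $(1+\eta)/2$ loses $(|\Delta|-\eta\Delta)/2$ at its first step. Suppose $\eta\in[-1,1]$ is determined by $O$ and $T$. Then the expected loss given $O$ is at least
$$e(O)=\tfrac12\,\mathbb E\Big[\,|\Delta|-\big|\mathbb E[\Delta\mid O,T]\big|\ \Big|\ O\Big]\in[0,1].$$
By (4) and (6), $\mathbb Ee(O)\ge1/(48\sqrt t)$.

▪ *One environment for all bases.* Create $R$ start states with independent parameters, and let $\mu$ be uniform on them. The tables inside the gadgets do not depend on these parameters. For a fixed basis, the rule's entire input other than $T$ is therefore determined by $O_1,\dots,O_R$.

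Let $W_r\in[0,1]$ be the first-step loss at start state $r$, averaged over test tasks and over any randomness of the rule. Given $O_1,\dots,O_R$, the $W_r$ are independent, with means at least $e(O_r)$. The variables $e(O_r)$ are themselves independent and identically distributed. Two applications of Hoeffding's inequality give
$$\Pr\Big[\frac1R\sum_rW_r\le\frac1{50\sqrt t}\Big]\le2e^{-c_3R/t}$$
for an absolute constant $c_3>0$.

The number of bases of length at most $d/576$ is finite and does not depend on $R$. For large $R$, a union bound gives one environment in which every such basis has average loss greater than $1/(50\sqrt t)\ge\varepsilon$. Regret is at least the first-step loss. Hence, for each such basis, some test task has regret greater than $\varepsilon$. ∎

### A.4 Maxima over policies and fixed bases

*Proof (Proposition 1).* Use the goals $\top$, $\bot$ and $(i,y)\in[k]\times\{0,1\}$, with padding if needed, and terminal rewards $0$ and $1$. For $z\in\{0,1\}^k$, let $T_z=\{\top\}\cup\{(i,z_i):i\in[k]\}$.

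(i) At the start, *exit* leads to $\top$ with probability $3/4$ and otherwise to $\bot$. The action *enter* draws $i$ uniformly and lets the agent choose between $(i,0)$ and $(i,1)$. Every $T_z$ has optimal value $1$.

Fix a stored policy and draw $z$ uniformly. The policy's Q-value for entering is an average of $k$ independent $[0,1]$-valued terms with mean $1/2$. By Hoeffding's inequality, it is at least $3/4$ with probability at most $e^{-k/8}$.

With fewer than $e^{k/8}$ policies, there is a $z$ for which all these values are below $3/4$. On $T_z$, GPI exits and has regret $1/4$.

(ii) Let $\nu$ be uniform on $[k]\times\{0,1\}$, and let $\nu_z$ be uniform on $\{(i,z_i):i\in[k]\}$. For each $z$, create a state $s_z$ with two actions. One pays step reward $1/4$ and draws a goal from $\nu$. The other pays nothing and draws a goal from $\nu_z$. Thus
$$V_T(s_z)=\max\{\nu(T)+1/4,\ \nu_z(T)\}.$$
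Say that $z$ is *balanced* on $T$ if $|\nu_z(T)-\nu(T)|\le1/4$. In that case both $s_z$ and $s_{\bar z}$ have value $\nu(T)+1/4$, where $\bar z$ is the complement of $z$.

A uniform $z$ is unbalanced on a given task with probability at most $2e^{-k/8}$. We can therefore choose $z$ balanced on all base tasks. We can then choose $z'$ balanced on all base tasks and on $T_z$.

At the start state, one action leads uniformly to $\{s_z,s_{\bar z}\}$ and the other uniformly to $\{s_{z'},s_{\bar z'}\}$. The two actions have equal values on every base task. They also have equal slices, because each goal $(i,y)$ lies in the support of exactly one of $\nu_z,\nu_{\bar z}$ and exactly one of $\nu_{z'},\nu_{\bar z'}$.

Swapping the two actions therefore gives a second environment with identical tables. On $T_z$, the two actions have values $7/8$ and $3/4$. Any rule thus has regret at least $1/16$ in one of the two environments. Multiplying all rewards by $4/5$ places the returns in $[0,1]$ and leaves regret at least $1/20$. ∎
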